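\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\im}{\mathrm{i}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}

\title{A barrier to parallel-in-time integration: P-completeness of limited method-of-lines discretizations of forced linear advection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multigrid reduction-in-time (MGRIT) solves many linear method-of-lines discretizations of advection in a mesh-independent number of iterations. Recent work seeks the same for the nonlinear, non-oscillatory schemes used in practice. We show that this goal meets a complexity barrier even for one-dimensional advection at constant speed.
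We consider explicit Runge--Kutta schemes with a nonlinear three-point reconstruction, with a source term added after each step. The schemes covered include every second-order TVD limiter that is piecewise rational over $\mathbb{Q}$, and unregularized third-order WENO, each with the standard strong-stability-preserving methods of order up to three at any rational CFL number below $1/2$.
We prove that the source can be chosen so that such a scheme carries out $m$ steps of any one-dimensional cellular automaton in $n_t=\cO(m\log m)$ time steps. The result can be read from every space-time vector whose residual, relative to the source, is at most $1/n_t$.
Solving the space-time system to this tolerance is therefore $\PP$-complete. Unless $\NC=\PP$, no method solves it for all sources with polynomial work in polylogarithmic parallel time, whatever coarse-grid operator or linearization is used.
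The result is a worst-case statement about the discrete equations, not about approximating the PDE.

\medskip\noindent
\textbf{Keywords:} parallel-in-time, MGRIT, Parareal, advection equation, limiter, WENO, P-completeness

\noindent
\textbf{Mathematics Subject Classification:} 65Y05, 65M22, 65M55, 68Q17
\end{abstract}

\section{Introduction}
\label{sec:intro}

Parallel-in-time methods such as Parareal \cite{LMT} and multigrid reduction-in-time (MGRIT) \cite{MGRIT} treat all $n_t$ steps of a time-stepping scheme as one algebraic system. Their aim is to solve this system in a parallel time that grows much more slowly than $n_t$, ideally like a power of $\log n_t$. Hyperbolic problems have long been the difficult case \cite{GWZ,LFA}.

For linear advection, De Sterck, Falgout, Krzysik and Schroder \cite{MOL} found a way around the difficulty. Building on \cite{SL}, they matched a semi-Lagrangian coarse-grid operator to the truncation error of the fine grid, and observed scalable V-cycle convergence for many method-of-lines discretizations. They proposed to go on to variable coefficients and, by linearization, to nonlinear problems.

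That step involves more than a change of PDE. A linear scheme that preserves monotonicity is at most first-order accurate \cite{Godunov}, so practical high-resolution schemes use limiters \cite{Sweby} or weighted essentially non-oscillatory (WENO) reconstructions \cite{JiangShu}. They are nonlinear even when the PDE is linear. MGRIT has been applied to such schemes in \cite{Danieli,Scalar}. In particular, \cite{Scalar} reports mesh-independent convergence of a linearized iteration on many WENO test problems, and \cite{Systems} names limited schemes for acoustics as a further target. It is natural to ask whether some coarse-grid operator or linearization makes such solvers scalable for all data.

The main contribution of this paper is a negative answer, conditional on the standard conjecture $\NC\neq\PP$ that not every polynomial-time computation can be done in polylogarithmic parallel time. We keep the constant-speed model problem of \cite{MOL}, allow a source term, and replace the linear reconstruction with a limited one. We prove that the resulting scheme can run any cellular automaton with only a logarithmic slowdown (Theorem~\ref{thm:sim}). It follows that reducing the space-time residual to $1/n_t$ is $\PP$-complete (Theorem~\ref{thm:barrier}). The scheme is not designed for this purpose: under the CFL restrictions of Lemma~\ref{lem:standard}, it may use minmod, superbee, van Leer or any other piecewise rational second-order total-variation-diminishing (TVD) limiter, or third-order WENO. With a linear reconstruction, by contrast, the same system is solved in logarithmic arithmetic depth by a fast Fourier transform in space and a parallel prefix sum in time. Within this class of schemes, then, the nonlinearity that evades Godunov's theorem costs worst-case time parallelism.

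Several earlier results are related. Kung \cite{Kung} showed that nonlinear rational recurrences admit only a constant parallel speed-up. His degree argument concerns exact evaluation and does not apply to solvers that stop at a tolerance. The convergence of parallel Newton methods has been linked to the stability of the linearized dynamics \cite{Gonzalez}, but this constrains only those methods. $\PP$-completeness is known for cellular automata and lattice gases \cite{GHR,MooreNordahl}, and Turing machines have been embedded in specially constructed fluid flows \cite{Cardona}. It is also known that non-oscillatory schemes can select unstable stencils and can have badly behaved linearizations \cite{Rogerson,Thuburn}. We know of no earlier result that limits all parallel solvers for a standard discretization of a linear PDE on a fixed time interval.

The proof has three parts, which follow the preliminaries in Section~\ref{sec:prelim} and the statements in Section~\ref{sec:results}. Section~\ref{sec:unstable} shows that every scheme in our class has linearizations that grow faster than any power of the number of steps. Section~\ref{sec:devices} turns this growth into an amplifier, and amplifiers into gates with any prescribed response. Section~\ref{sec:network} connects the gates using the numerical diffusion of the scheme. Section~\ref{sec:conclusion} lists open questions.

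\section{Preliminaries}
\label{sec:prelim}

\subsection{Model problem}

We consider the periodic advection problem
\[
\frac{\partial u}{\partial t}+\alpha\frac{\partial u}{\partial x}=g(x,t),\qquad (x,t)\in(-1,1)\times(0,T],\qquad \alpha>0,
\]
on $n_x$ cells of width $h$, with $n_t$ steps of size $\delta t$. The CFL number $c=\alpha\,\delta t/h$ is a fixed rational number. The discrete problem has the usual MGRIT form
\begin{equation}\label{eq:system}
u^0=g^0,\qquad u^{n+1}=\Phi(u^n)+g^{n+1},\qquad n=0,\dots,n_t-1.
\end{equation}
Here $\Phi$ is one step of a scheme for the homogeneous equation, and the vectors $g^n\in\mathbb{R}^{n_x}$ hold the initial value and the source. The residual of a space-time vector $u$ is given by $r^0=u^0-g^0$ and $r^{n+1}=u^{n+1}-\Phi(u^n)-g^{n+1}$. We write $\|\cdot\|$ for the maximum norm and the operator norm it induces.

\subsection{Limited method-of-lines discretizations}

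Let $(Du)_j=u_j-u_{j-1}$. Given a function $\psi$ of two variables, write $\psi(v)_j=\psi(v_j,v_{j+1})$. The map $\Phi$ is one step of an explicit Runge--Kutta (ERK) method with rational coefficients, applied to
\begin{equation}\label{eq:mol}
\frac{\mathrm{d}u}{\mathrm{d}t}=-\frac{\alpha}{h}D\big(u+\theta\,\psi(Du)\big).
\end{equation}
We take $\theta=\frac12$, with forward Euler (ERK1) or with any method of order at least two. We also allow ERK1 with $\theta=\frac{1-c}{2}$ and $c<1$, which is the flux-limited Lax--Wendroff scheme.

\begin{assumption}[Reconstruction]\label{as:psi}
The function $\psi$ is Lipschitz, $\psi(ta,tb)=t\psi(a,b)$ for all real $t$, and $\psi(1,1)=1$. The function $\phi(\gamma):=\psi(1,\gamma)$ consists of finitely many rational pieces with rational coefficients, and $-1$ is not a breakpoint.
\end{assumption}

The condition $\psi(1,1)=1$ expresses second-order accuracy in space. Let $R$ be the stability polynomial of the ERK method, and let $R_i$ be the corresponding polynomial of its $i$th stage. With $d=1-e^{-\im\omega}$, and for $\gamma\neq0$ not a breakpoint, put
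\begin{align}
\chi(\gamma)&=\phi(\gamma)+(1-\gamma)\phi'(\gamma),\qquad
z(\gamma)=-c\,(1-\gamma^{-1})\big(1+\theta\phi(\gamma)(1-\gamma^{-1})\big),\notag\\
\lambda_\gamma(\omega)&=R\Big(-c\,d-c\,\theta d^2\big[\chi(\gamma)+\phi'(\gamma)(e^{\im\omega}-1)\big]\Big).\label{eq:symbol}
\end{align}
We will see that $\lambda_\gamma$ is the Fourier symbol of the linearization of $\Phi$ at a state whose differences are $\gamma^j$. The case $\gamma=-1$ is the sawtooth $\zeta_j=(-1)^j$.

\begin{assumption}[CFL number]\label{as:cfl}
(a) There is $c_0>0$ with $|\lambda_{-1}(\omega)|\le 1-c_0\omega^2$ for $|\omega|\le\pi$.
(b) The numbers $R_i(z(\gamma))$ are nonzero for $\gamma=-1$, and for all but finitely many other $\gamma$.
\end{assumption}

A \emph{second-order TVD limiter} is a continuous $\phi$ with $\phi(1)=1$, $\phi=0$ on $(-\infty,0]$, and $0\le\phi(\gamma)\le2\min(1,\gamma)$ for $\gamma>0$ \cite{Sweby}. The minmod, superbee, monotonized central, van Leer and Koren limiters are piecewise rational examples. Third-order WENO \cite{JiangShu} uses
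\begin{equation}\label{eq:weno}
\psi_\epsilon(a,b)=\frac{(\epsilon+b^2)^2a+2(\epsilon+a^2)^2b}{(\epsilon+b^2)^2+2(\epsilon+a^2)^2}.
\end{equation}
By SSP2 and SSP3 we mean the two- and three-stage strong-stability-preserving methods of \cite{ShuOsher}.

\begin{lemma}[Standard schemes]\label{lem:standard}
Assumptions~\ref{as:psi} and~\ref{as:cfl} hold in the following cases.
\begin{itemize}
\item[(i)] Any second-order TVD limiter that is piecewise rational over $\mathbb{Q}$, with either one-stage scheme and $0<c<1$, or with SSP2 or SSP3 and $0<c<\frac12$.
\item[(ii)] The WENO function $\psi_0$, with $\theta=\frac12$, with ERK1, SSP2 or SSP3, and $0<c<\frac12$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:standard}.
\end{proof}

\subsection{Parallel solvers}

By the \emph{space-time problem} we mean the following: given rational $g$ with $\|g\|\le1$, find $u$ with $\|r\|\le1/n_t$. A solver is a uniform family of Boolean circuits of polynomial size, and its depth is its parallel time. It is \emph{scalable} if its depth is polylogarithmic. See \cite{GHR} for this model and for the classes $\NC\subseteq\PP$.

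The definition is generous, since it ignores communication and allows any polynomial amount of work. In particular, it allows linear space-time systems to be solved exactly. Consider an iteration, such as an MGRIT V-cycle or a Newton method, whose setup and steps have polylogarithmic depth at a fixed polynomial word length. Suppose it reduces a polynomially bounded initial residual at a mesh-independent rate in some $\ell^p$-norm. Then it meets the tolerance after $\cO(\log(n_xn_t))$ iterations, so it is a scalable solver.

Finally, let $\Sigma=\{0,\dots,Q-1\}$ and $F\colon\Sigma^2\to\Sigma$. One step of the cellular automaton $F$ replaces a word $(a_0,\dots,a_m)$ by the shorter word $(F(a_0,a_1),\dots,F(a_{m-1},a_m))$. We write $F^*(a)$ for the symbol left after $m$ steps. One step of a three-neighbor automaton amounts to two steps of this kind, the first of which forms pairs. Wider neighborhoods are handled by grouping cells.

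\section{On the limits of time parallelism}
\label{sec:results}

Assumptions~\ref{as:psi} and~\ref{as:cfl} are in force from now on.

\begin{theorem}[Robust simulation]\label{thm:sim}
For every rule $F$ there is a constant $C$ with the following property. From any word $a\in\Sigma^{m+1}$ with $m\ge C$, one can compute in logarithmic space mesh sizes with $m\le n_t\le Cm\log m$ and $n_x=Cn_t$, and rational data $g$ with $\|g\|\le1$, such that every $u$ with
\[
\|r\|\le n_t^{-2/3}
\]
satisfies $\|u\|\le Cn_t$ and determines $F^*(a)$. Specifically, $F^*(a)$ is the integer nearest to an affine function of one entry of $Du^{n_t}$. The entry and the function are computed along with $g$.
\end{theorem}

The proof occupies Sections~\ref{sec:unstable}--\ref{sec:network}. Since $n_x/n_t$ is constant, these instances correspond to mesh refinement on a fixed time interval.

\begin{theorem}[Barrier]\label{thm:barrier}
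\leavevmode
\begin{itemize}
\item[(i)] The space-time problem is $\PP$-complete: it is solvable in polynomial time, and every language in $\PP$ reduces to it in logarithmic space. Unless $\NC=\PP$, it has no scalable solver.
\item[(ii)] Suppose it has a solver of depth $\cO((n_x+n_t)^{1-\delta})$ for some $\delta\in(0,1)$. Then, for every rule $F$, the symbol $F^*(a)$ can be computed with polynomial size and depth $\cO(m^{1-\delta/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
Sequential time-stepping, with each step rounded to accuracy $1/n_t$, solves the problem. The values grow at most exponentially, so this takes polynomial time.

A language in $\PP$ is decided by a one-tape Turing machine that, after polynomially many steps, leaves its answer in the starting cell. Such a machine is a three-neighbor cellular automaton \cite{Smith}. Its answer is therefore $F^*(a)$ for a fixed rule $F$, where $a$ is the input padded with blanks. Theorem~\ref{thm:sim} now gives the reduction. Logarithmic-space computations have polylogarithmic depth, which gives the rest of (i). Part (ii) follows in the same way from $n_x+n_t=\cO(m\log m)$.
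\end{proof}

No general speed-up of the kind in (ii) is known. Part (ii) thus bears also on two-level methods, whose goal is a depth of about $\sqrt{n_t}$.

Because the simulation tolerates residuals, it also tolerates changes to the scheme.

\begin{corollary}[Nearby problems]\label{cor:nearby}
Let $\theta=\frac12$ and fix an integer $k\ge4$. The following problems are $\PP$-hard.
\begin{itemize}
\item[(i)] The space-time problem for the schemes of Lemma~\ref{lem:standard}(ii), with $\psi_0$ replaced by $\psi_\epsilon$ and $\epsilon=\cO(h^2)$.
\item[(ii)] Solving \eqref{eq:system} to residual $n_t^{-k-1}$ for a conservation law with flux $f\in C^2$, with initial value $\bar u+\cO(h^k)$ and with $g^n=\cO(h^k)$ for $n\ge1$. Here $\bar u$ is rational, $f'(\bar u)=\alpha$, and the numerical flux for states near $\bar u$ is the upwind flux $f(u+\theta\psi(Du))$.
\item[(iii)] When the method is ERK1, solving to residual $n_t^{-k-1}$ the source-free, variable-speed scheme
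\[
u^{n+1}=u^n-\frac{\delta t}{h}D\Big(\alpha^n\big(u^n+\theta\psi(Du^n)\big)\Big),
\]
with input $\alpha_j^n=\alpha+\cO(h^{k-1})$ and $u^0=1+\cO(h^k)$, for rational $\alpha$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $g$ from Theorem~\ref{thm:sim}, with $m$ large.

(i) The weights in \eqref{eq:weno} differ from those for $\epsilon=0$ by $\cO(\min(1,\epsilon/(a^2+b^2)))$. Hence $\psi_\epsilon-\psi_0=\cO(\sqrt\epsilon)$ uniformly, and the residuals of the two schemes differ by $\cO(1/n_t)$.

(ii) Let $\sigma=n_t^{-k}$, and use the initial value $\bar u+\sigma g^0$ and the sources $\sigma g^n$. Write an approximate solution as $\bar u+\sigma\tilde u$. The nonlinear step maps $\bar u+\sigma\tilde u^n$ to $\bar u+\sigma\Phi(\tilde u^n)+\cO(\sigma^2\|\tilde u^n\|^2)$. So, if $\|\tilde u^n\|\le Cn_t$, the residual of $\tilde u$ in \eqref{eq:system} at step $n+1$ is at most $n_t^{-1}+\cO(\sigma n_t^2)\le n_t^{-2/3}$. Continue $\tilde u^0,\dots,\tilde u^{n+1}$ by exact time-stepping and apply Theorem~\ref{thm:sim} to get $\|\tilde u^{n+1}\|\le Cn_t$. By induction, the theorem applies to all of $\tilde u$.

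(iii) Subtract from each $g^n$, $n\ge1$, its spatial mean. This changes solutions only by spatial constants of size at most $n_t$. We can then write $g^{n+1}=-cDe^n$ with $\|e^n\|=\cO(n_t)$. Put $\alpha^n=\alpha(1+\sigma e^n)$ and $u=1+\sigma\tilde u$. The scheme becomes $\tilde u^{n+1}=\Phi(\tilde u^n)+g^{n+1}+\cO(\sigma n_t\|\tilde u^n\|)$, and we argue as in (ii).
\end{proof}

\begin{remark}[Scope]
In (ii) and (iii), the data have bounded divided differences of any prescribed order once $k$ is large, and the tolerance is still a power of $h$. Smoothness of finite order therefore does not rescue mesh-independent convergence. Nor is the difficulty one of precision, since time-stepping with $\cO(\log n_t)$-bit numbers solves the hard instances. On the other hand, these instances are contrived and our constants are very large. The results do not contradict the experiments in \cite{Scalar}. They also do not constrain a method that seeks only to approximate the PDE.
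\end{remark}

\section{Instability of the linearized scheme}
\label{sec:unstable}

In this section and the next we work with sequences indexed by $j\in\mathbb{Z}$. The constant sequence is $\one$.

\subsection{Expansion about the sawtooth}

\begin{lemma}[Structure of the scheme]\label{lem:structure}
We have $\Phi(u)=\Lambda u+Dq(Du)$, where $\Lambda$ is the convolution with symbol $\lambda_{-1}$ and $q$ has the following properties.
\begin{itemize}
\item[(i)] It commutes with shifts, and $q(tv)=tq(v)$ for all real $t$. For some $w$, the entry $q_j$ is a Lipschitz semialgebraic function of $v_{j-w},\dots,v_{j+w}$.
\item[(ii)] Each $q_j$ is smooth near $\zeta$, and $|q_j(\rho\zeta+v)|\le C\|v\|^2/\rho$ for all $\rho>0$.
\item[(iii)] For all but finitely many $\gamma$, each $q_j$ is smooth near $\beta=(\gamma^j)_j$, and $\Lambda+D^2q'(\beta)$ is the convolution with symbol $\lambda_\gamma$. There is $\nu_0\le c\theta$ such that
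\begin{equation}\label{eq:expansion}
\log\lambda_\gamma(\omega)=-\im c\omega-\big(\nu_0-c\theta\chi(\gamma)\big)\omega^2+\cO(\omega^3).
\end{equation}
\item[(iv)] We have $\nu:=\nu_0-c\theta\chi(-1)>0$ and $\chi(-1)<1$. The sequence $q(\one)$ is a nonzero multiple of $\one$.
\end{itemize}
\end{lemma}

\begin{proof}
The differences $v=Du$ are advanced by the same ERK method, applied to $\delta t\,\dot v=-cDv-c\theta D^2\psi(v)$. Let $V_i(v)$ be its stages. Collecting the linear terms gives
\[
\Phi(u)=R(-cD)u+D\tilde q(Du),\qquad \tilde q(v)=\sum_iP_i(D)\,\psi(V_i(v)),
\]
for polynomials $P_i$ with $\sum_iP_i(0)=-c\theta$. The map $\tilde q$ has the properties in (i), and $\tilde q(\one)=-c\theta\one$.

At $\beta=(\gamma^j)_j$ we have $V_i=R_i(z(\gamma))\beta$. Suppose these multiples are nonzero and $\gamma$ is not a breakpoint. Then, at every stage, $\psi$ is smooth, with derivative $v\mapsto\chi(\gamma)v_j+\phi'(\gamma)(v_{j+1}-v_j)$. This gives the symbol \eqref{eq:symbol}, and also $\tilde q'(\beta)\one=-c\theta\chi(\gamma)\one$. Expanding \eqref{eq:symbol} gives \eqref{eq:expansion}, with $\nu_0=c/2$ for methods of order at least two and $\nu_0=c(1-c)/2$ for ERK1.

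Put $q(v)=\tilde q(v)-\tilde q'(\zeta)v$. Then $q'(\zeta)=0$, and $q(\zeta)=0$ by Euler's identity for homogeneous functions. So (ii) follows from Taylor's theorem when $\|v\|/\rho$ is small, and from the Lipschitz bound otherwise. Assumption~\ref{as:cfl}(a) gives $\nu>0$, hence $\chi(-1)<1$. Finally, $q(\one)=-c\theta(1-\chi(-1))\one$.
\end{proof}

We call a sequence $\beta$ \emph{regular} if every $q_j$ is continuously differentiable near $\beta$. Being semialgebraic, each $q_j$ is continuously differentiable on an open dense subset of $\mathbb{R}^{2w+1}$. The Jacobians $q'(\beta)$ are banded, with uniformly bounded entries, and $q'(t\beta)=q'(\beta)$ for $t\ne0$.

\subsection{Anti-diffusion or parametric resonance}

\begin{proposition}[Superpolynomial growth]\label{prop:growth}
There are no constants $C,k$ such that
\begin{equation}\label{eq:poly}
\big\|(\Lambda+D^2J_n)\cdots(\Lambda+D^2J_1)\big\|\le Cn^k
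\end{equation}
for all $n\ge1$ and all Jacobians $J_1,\dots,J_n$ of $q$ at regular sequences.
\end{proposition}

For many reconstructions, a single linearization is already anti-diffusive. For minmod with SSP3, none is. We show that in such cases the scheme can vary its dispersion, and that a periodic variation pumps energy into long waves.

\begin{proof}
Suppose that \eqref{eq:poly} holds. Each absolute row sum of the product depends on finitely many entries of the factors and is convex in each factor. So \eqref{eq:poly} also holds on the class $\mathcal K$ obtained from the Jacobians by taking entrywise limits and averages.

\emph{Step 1: $\phi$ has a corner at $1$.} We must have $|\lambda_\gamma|\le1$ for all but finitely many $\gamma$. By \eqref{eq:expansion}, this gives $c\theta\chi(\gamma)\le\nu_0\le c\theta$. Since $\chi(\gamma)\to1$ as $\gamma\to1$, we conclude that $\nu_0=c\theta$ and $\chi\le1$. Now
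\[
\frac{\mathrm d}{\mathrm d\gamma}\,\frac{\phi(\gamma)-1}{\gamma-1}=\frac{1-\chi(\gamma)}{(\gamma-1)^2}\ge0,
\]
with strict inequality near $\gamma=-1$. The quotient being differentiated is continuous for $\gamma\neq1$ and tends to $\psi(0,1)$ at both $\pm\infty$. Therefore $\phi'(1^+)\le\psi(0,1)<\phi'(1^-)$.

Let $J_\pm\in\mathcal K$ be the limits of $q'((\gamma^j)_j)$ as $\gamma\to1^\pm$. These are convolutions with equal row sums. Comparing the terms of order $\omega^3$ in \eqref{eq:symbol} gives
\begin{equation}\label{eq:moment}
\sum_l(J_--J_+)_{jl}\,l=-c\theta\big(\phi'(1^-)-\phi'(1^+)\big)\neq0.
\end{equation}

\emph{Step 2: a local defect.} For positive $\beta$, row $j$ of $q'(\beta)$ depends only on the ratios $\beta_{l+1}/\beta_l$ with $l$ near $j$. These ratios can be prescribed freely. Take them to be $1-\delta$ on an interval of length $\ell$, and $1+\delta$ elsewhere. Perturb them very slightly near the two ends of the interval, so that $\beta$ is regular. Letting $\delta\to0$ along a subsequence, we obtain $J_++Z\in\mathcal K$, where $Z$ has finitely many nonzero entries.

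Euler's identity $q'(\beta)\beta=q(\beta)$ gives $(J_++Z)\one=q(\one)=J_+\one$ in the limit, so $Z\one=0$. Apart from $\cO(1)$ rows at the ends, the rows of $Z$ agree with those of $J_--J_+$ inside the interval and vanish outside. By \eqref{eq:moment}, we can fix $\ell$ so large that
\[
\kappa_1:=\sum_{j,l}Z_{jl}\,l\ne0.
\]

Let $Z^{(l)}$ be $Z$ translated by $l$ cells. For some $P$, the same construction places defects at any set of positions that are at least $P$ apart. Given numbers $\varepsilon_l\in[0,1/P]$, choose a residue class modulo $P$ at random, and put a defect at each $l$ in that class with probability $P\varepsilon_l$. Averaging shows that
\begin{equation}\label{eq:family}
J_++\sum_l\varepsilon_lZ^{(l)}\in\mathcal K.
\end{equation}
For the mode $v_j=e^{\im\omega j}$, a Taylor expansion using $Z\one=0$ gives
\begin{equation}\label{eq:coupling}
\Big(D^2\sum_le^{\im\eta l}Z^{(l)}v\Big)_j=\Big(-\im\kappa_1\omega(\omega+\eta)^2+\cO\big((|\omega|+|\eta|)^4\big)\Big)e^{\im(\omega+\eta)j},
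\end{equation}
with a coefficient that does not depend on $j$. For constant $\varepsilon_l=\bar\varepsilon$, the operator $\Lambda+D^2J$ with $J$ from \eqref{eq:family} therefore has the symbol $\exp(-\im c\omega+\im\kappa\omega^3+\cO(\omega^4))$. Here $\kappa$ is real and is a nonconstant affine function of $\bar\varepsilon$. Fix $\bar\varepsilon\in(0,1/P)$ with $\kappa\ne0$.

\emph{Step 3: resonance.} For small $\xi>0$, put $\vartheta_j^n=\xi j-(c\xi-\kappa\xi^3)n$. At step $n$, use \eqref{eq:family} with
\[
\varepsilon_l=\bar\varepsilon+2\sqrt\xi\,\cos(2\vartheta_l^n).
\]
This step maps $\sum_pY_pe^{\im p\vartheta^n}$, with $p$ odd, to $\sum_p(HY)_pe^{\im p\vartheta^{n+1}}$. The matrix $H$ does not depend on $n$. By \eqref{eq:coupling}, its nonzero entries are, for fixed $p$,
\[
H_{pp}=1+\im\kappa(p^3-p)\xi^3+\cO(\xi^4),\qquad
H_{p\pm2,p}=-\im\kappa_1p(p\pm2)^2\xi^{7/2}+\cO(\xi^{9/2}).
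\]
Truncate $H$ to $|p|\le p_0$, with $p_0$ odd and fixed. Then $\xi^{-3}(H-I)=H_0+\sqrt\xi H_1+\cO(\xi)$, where $H_0$ is diagonal and its kernel is spanned by the modes $p=\pm1$. The block of $H_1$ on these two modes has zero diagonal and off-diagonal entries $\pm\im\kappa_1$, so its eigenvalues are $\pm\kappa_1$. By first-order perturbation theory, the truncated matrix has an eigenvalue
\[
\mu=1+|\kappa_1|\xi^{7/2}+\cO(\xi^4).
\]
Let $Y$ be an eigenvector with $\|Y\|=1$. For $|p|\ge3$, the eigenvalue equation gives $|Y_p|\le C\sqrt\xi\,(|Y_{p-2}|+|Y_{p+2}|)$. Hence $Y_{\pm p_0}=\cO(\xi^{(p_0-1)/4})$.

The sequences $v^n=\mu^n\sum_pY_pe^{\im p\vartheta^n}$ thus satisfy the untruncated recursion with an error of $\cO(|\mu|^n\xi^{(p_0-1)/4})$ per step. Their mean square over $j$ shows that $\|v^n\|\ge|\mu|^n$. So \eqref{eq:poly} implies
\[
|\mu|^n\le C'n^k\big(1+n\,\xi^{(p_0-1)/4}|\mu|^n\big).
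\]
Take $n=\lceil\xi^{-4}\rceil$ and $p_0>16(k+1)+1$. As $\xi\to0$, we get $|\mu|^n=\cO(\xi^{-4k})$. But $|\mu|^n\ge\exp(\frac12|\kappa_1|\xi^{-1/2})$ for small $\xi$, a contradiction.
\end{proof}

\section{Amplifiers and gates}
\label{sec:devices}

\subsection{Programming the scheme through its source}

Choose background states $b^n$ and further sequences $\pi^n$. Put $\beta^n=Db^n$ and
\begin{equation}\label{eq:source}
g^0=b^0,\qquad g^{n+1}=b^{n+1}-\Phi(b^n)+D\pi^n.
\end{equation}
If $u$ has residual $r$, then by Lemma~\ref{lem:structure} the deviation $v^n=D(u^n-b^n)$ satisfies
\begin{equation}\label{eq:duhamel}
v^n=\sum_{i<n}\Lambda^{n-1-i}D^2p^i+\sum_{i\le n}\Lambda^{n-i}Dr^i,\qquad
p^n=q(\beta^n+v^n)-q(\beta^n)+\pi^n.
\end{equation}
We call $p$ the \emph{emission}, and the first sum in \eqref{eq:duhamel} its \emph{wave}. The sum $\sum p$ over space and time is its \emph{mass}. Where the background is a large sawtooth $\rho\zeta$, almost nothing is emitted, by Lemma~\ref{lem:structure}(ii).

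Far from an emission, its wave depends mainly on its mass. Let $G(x)=(4\pi\nu)^{-1/2}e^{-x^2/(4\nu)}$ and $K=G''$. Note that $K(0)\ne0$ and that the range of $K$ contains a neighborhood of zero.

\begin{lemma}[Far field]\label{lem:far}
We have $\|\Lambda^{n-1}D\|\le Cn^{-1/2}$ and $\|\Lambda^{n-1}D^2\|\le Cn^{-1}$. Let $p$ be supported within distance $M\ge1$ of the origin, and let $t\ge CM^2$ and $x\in\mathbb{R}$. At every grid point $(j,n)$ within distance $M$ of $(ct+x\sqrt t,\,t)$, the wave of $p$ equals
\[
t^{-3/2}\bigg[K(x)\sum p+\cO\bigg(\frac{M\sum|p|}{\sqrt t\,(1+x^2)}\bigg)\bigg].
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:far}.
\end{proof}

\begin{definition}[Device]
A \emph{device} consists of a finite set $X$ of grid points $(j,n)$ with $n\ge0$, together with values of $\beta_j^n$ and $\pi_j^n$ on $X$. Off $X$, we set $\beta^n=\rho\zeta$ and $\pi^n=0$. The $\pi_j^n$ are rational, the $\beta_j^n$ are affine functions of $\rho$ with rational coefficients, and $\beta^n-\rho\zeta$ has sum zero for each $n$.

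A point is \emph{active} if its stencil meets $X$. The device has \emph{size} $M$ if all active stencils lie within distance $M$ of the origin. Given an \emph{incident field} $y$ on these stencils, the emission of the device is defined recursively in time. It is given by the formula for $p$ in \eqref{eq:duhamel} at active points and is zero elsewhere, where $v$ is $y$ plus the wave of $p$.
\end{definition}

A device can be moved by any number of steps and by any even number of cells. We round positions accordingly without comment. Since $\Lambda$ is banded, waves travel at bounded speed. Devices of size $M$ that start at the same time, a large multiple of $M$ apart, therefore do not affect each other.

\subsection{Amplifiers}

\begin{lemma}[Amplifier]\label{lem:amp}
There are an integer $k_0$ and an infinite set $\cN\subset\mathbb{N}$ with the following property. For each $N\in\cN$ there is a device of size $N^{k_0}$ whose emission converges as $\rho\to\infty$, uniformly for bounded $y$, to a linear map $y\mapsto p[y]$. Its gain $A=\sum p[\one]$ satisfies
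\[
\sum|p[y]|\le N^{k_0}|A|\,\|y\|,\qquad \frac{\log|A|}{\log N}\to\infty\quad(N\in\cN,\ N\to\infty).
\]
\end{lemma}

\begin{proof}
Call $\beta$ a \emph{pattern} if it is regular and rational, and $\beta-\zeta$ has finite support and sum zero. A time step with background $\rho\beta$ emits $q(\rho\beta+v)-q(\rho\beta)$, which tends to $q'(\beta)v$ as $\rho\to\infty$. The matrix $q'(\beta)$ has finitely many nonzero entries. Each of its translates is again the Jacobian of a pattern: for an odd shift, also change the sign of $\beta$.

Any values on an interval can be matched arbitrarily well by a pattern that equals $\zeta$ beyond $\cO(1)$ further cells. Indeed, extend the values by $\zeta$ and correct the sum in one adjacent entry. Then make a small generic perturbation of sum zero on an interval that is $2w+1$ cells longer at each end. Each stencil either lies inside this longer interval or sees only values close to $\zeta$, so the result is regular. It may be taken rational.

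Apply this to the values $\one$ on a long interval, and call the resulting Jacobian $J_*$. By Euler's identity, its rows well inside the interval have sums close to $q_0(\one)\ne0$. It has only $\cO(1)$ other nonzero rows. We can thus fix $J_*$ with $\one^\top J_*\one\ne0$. The finitely supported sequences $\sigma=D^2J_*\one$ and $\tau=J_*^\top\one$ are then nonzero.

Let $\Theta_N$ be the supremum of the norms in \eqref{eq:poly} over $0\le n\le N$ and over patterns that equal $\zeta$ outside $[-C_0N,C_0N]$. A row of such a product depends only on the backgrounds within distance $\cO(N)$ of that row. For large $C_0$, therefore, $\Theta_N$ bounds these norms for arbitrary regular sequences. By Proposition~\ref{prop:growth}, $\log\Theta_N/\log N\to\infty$ along an infinite set $\cN$.

For large $N\in\cN$, choose a product $U=(\Lambda+D^2J_n)\cdots(\Lambda+D^2J_1)$ of this kind with $\|U\|\ge\Theta_N/2$. The entries of $\Lambda^n$ are at most one in modulus. The matrix $U-\Lambda^n$ is supported in a square of side $\cO(N)$, so it has an entry of modulus at least $\Theta_N/\cO(N)$.

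On sequences supported in an interval of length $\cO(N)$, convolution with a fixed nonzero finite sequence reduces the norm by at most a factor $N^{\cO(1)}$. To see this, factor the convolution into two-term convolutions. Each can be undone by a geometric sum, taken from the left or from the right so that its ratio has modulus at most one. We apply this fact to the rows and then to the columns of $U-\Lambda^n$. It gives translates $\sigma',\tau'$ of $\sigma,\tau$, within distance $\cO(N)$ of the origin, with
\[
|\tau'^\top U\sigma'|\ge\Theta_N/N^{\cO(1)}.
\]

Now consider devices with the successive Jacobians $J_0,J_1,\dots,J_n,J_{n+1}$. Here $J_0$ is either zero or the translate of $J_*$ belonging to $\sigma'$, and $J_{n+1}$ is either zero or the translate belonging to $\tau'$. For $y=\one$, switching on $J_0$ changes $v^{n+1}$ by $U\sigma'$, and switching on $J_{n+1}$ adds $\tau'^\top v^{n+1}$ to the mass. The alternating sum of the four gains is therefore $\tau'^\top U\sigma'$. So one of the four devices has $|A|\ge\Theta_N/N^{\cO(1)}$.

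For general $y$, the wave $\tilde v=v-y$ of this device obeys
\[
\tilde v^{\,i+1}=(\Lambda+D^2J_i)\tilde v^{\,i}+D^2J_iy^i,\qquad \tilde v^{\,0}=0.
\]
By the definition of $\Theta_N$, we get $\|\tilde v^{\,i}\|\le CN\Theta_N\|y\|$ for $i\le n+1$. There are $\cO(N^2)$ active points, so $\sum|p[y]|\le CN^3\Theta_N\|y\|\le N^{\cO(1)}|A|\,\|y\|$.
\end{proof}

\subsection{Gates with a prescribed response}

The gain of an amplifier exceeds every power of its size. We can therefore afford to let signals diffuse for a polynomially long time between stages, until only their masses matter.

\begin{lemma}[Gate]\label{lem:gate}
There are an integer $k$ and numbers $B=B_N>0$, with $\log B/\log N\to\infty$ along $\cN$, such that the following holds. Let $f\in C[-1,1]$ and $\varepsilon>0$. For all large $N\in\cN$ there is a device of size $N^k$ such that, for all large $\rho$,
\[
\Big|\sum p-Bf(s)\Big|\le\varepsilon B,\qquad \sum|p|\le N^kB
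\]
whenever $s\in[-1,1]$ and $\|y-s\|\le N^{-k}$.
\end{lemma}

\begin{proof}
Put $t_1=N^{4k_0+2}$, $t_2=t_1^8$ and $B=A^2(t_1t_2)^{-3/2}$. Assume that $\|y-s\|\le t_1^{-2}$. We calculate with exactly linear amplifiers. For fixed $N$ all their inputs are bounded, so the error this introduces tends to zero as $\rho\to\infty$.

\emph{Step 1: nonlinear elements.} Let $f_0(s)=\frac12(q_0+q_1)(\zeta+s\one)$. By Lemma~\ref{lem:structure}, $f_0$ is odd, $f_0'(0)=0$, and $f_0(s)=q_0(\one)s+\cO(1)$ with $q_0(\one)\ne0$. So $f_0$ is not a polynomial. For any continuous $f_0$ that is not a polynomial, the functions $f_0(as+b)$ span a dense subspace of $C[-1,1]$ \cite{Leshno}. Hence $f$ is within $\varepsilon/4$ of a finite sum
\[
e_0+\sum_ie_if_i(s),\qquad f_i(s)=a_i\Big[f_0\Big(\frac{s+b_i}{a_i}\Big)-f_0\Big(\frac{b_i}{a_i}\Big)\Big],
\]
with rational $a_i>0$ and $b_i$.

Element $i$ is a device with one time step. Its background is $a_i\zeta+b_i\one$ on an interval of even length $\ell$, with one entry changed to make the sum zero. Since $q$ is Lipschitz, its mass is
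\[
\mu_i=\ell f_i(s)+\cO(1+\ell t_1^{-2}),
\]
uniformly in $\rho$ and $\ell$. Fix $\ell$ so large that, for large $N$,
\begin{equation}\label{eq:approx}
\Big|f(s)-e_0-\sum_ie_i\mu_i/\ell\Big|\le\varepsilon/2,
\end{equation}
and so large that there are points $x_i^\pm$ with $K(x_i^\pm)=\pm e_i/(\ell K(0))$.

\emph{Step 2: first amplification.} Place an amplifier at the offset $(ct_1,t_1)$ from element $i$. By Lemma~\ref{lem:far}, its incident field is $s+t_1^{-3/2}K(0)\mu_i+\cO(N^{k_0}t_1^{-2})$. By Lemma~\ref{lem:amp}, the element and the amplifier together emit the mass
\[
\mu_i^+=A\Big[s+t_1^{-3/2}\big(K(0)\mu_i+\cO(1/N)\big)\Big].
\]
A separate amplifier, with no element before it, emits the mass $\mu_i^-=A[s+t_1^{-3/2}\cO(1/N)]$. Both of these devices have size $\cO(t_1)$ and satisfy $\sum|p|=\cO(N^{k_0}|A|)$.

\emph{Step 3: weights and signs.} Follow each of the two devices with a further amplifier, at the offset $(ct_2+x_i^\pm\sqrt{t_2},\,t_2)$. By the same two lemmas, the resulting chain emits the mass
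\[
At_2^{-3/2}K(x_i^\pm)\mu_i^\pm+\cO\big(N^{2k_0}A^2t_1t_2^{-2}\big)+\cO\big(N^{k_0}|A|\big).
\]
Both error terms are $o(B)$. When the masses of the two chains are added, the terms $As$ in $\mu_i^\pm$ cancel, leaving $B(e_i\mu_i/\ell+o(1))$. Each chain has $\sum|p|=\cO(N^{2k_0}t_1^{3/2}B)$.

Place all the chains side by side, a large multiple of $t_2$ apart. After they have finished, use one entry of $\pi$ to emit a rational mass $B(e_0+o(1))$. By \eqref{eq:approx}, the total mass is within $\varepsilon B$ of $Bf(s)$ for large $N$. The size is $\cO(t_2)$, so all the claims hold with a $k$ that depends only on $k_0$.
\end{proof}

\section{Simulating a cellular automaton}
\label{sec:network}

\subsection{Removing crosstalk}

The wave of a gate decays only algebraically, so it reaches many later gates. We correct this by replacing each gate with a cluster of copies whose waves cancel, except where they are wanted. For $\tau\ge1$, put
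\[
K_\tau(x)=\tau^{-3/2}K(x/\sqrt\tau),\qquad E_\tau(x)=\tau^{-3/2}(1+x^2/\tau)^{-1}.
\]
The couplings we want are $W_1=1/(2Q^2)$, $W_{-1}=1/(2Q)$, and $W_i=0$ for all other integers $i$.

\begin{lemma}[Cluster]\label{lem:cluster}
For every $\varepsilon_1>0$ there are finitely many distinct rational $x_l\in[-\frac14,\frac14]$ and real weights $\varpi_l$ such that, for all $l$ and all integers $i$ and $\tau\ge1$,
\[
\Big|\sum_{l'}\varpi_{l'}K_\tau(i+x_l-x_{l'})-\delta_{\tau1}W_i\Big|\le\varepsilon_1E_\tau(i).
\]
\end{lemma}

\begin{proof}
Choose $\eta\in C_c^\infty(-1,1)$ with $\eta(x)=x^2/2$ for $|x|\le\frac12$. For small $\sigma>0$, let
\[
\varphi(x)=\sum_{i=\pm1}W_i\,\sigma^2\eta\big((x-i)/\sigma\big).
\]
Then $\varphi''(i+x)=W_i$ for all integers $i$ and all $|x|\le\sigma/2$. Moreover, $\int|\varphi|(1+x^2)\,\mathrm dx=\cO(\sigma^3)$.

Consider the translates $G(\cdot-x)$ with $x$ rational and $|x|\le\sigma/2$. Their closed span in the Schwartz space contains every derivative of $G$. It thus contains all suitably scaled Hermite functions, and so is the whole space. Choose $\tilde\varphi=\sum_l\varpi_lG(\cdot-x_l)$ close to $\varphi$ in this space.

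For $\tau=1$, the sum in the lemma is $\tilde\varphi''(i+x_l)$, and the claim follows. For $\tau\ge2$, it is $(\tilde\varphi*K_{\tau-1})(i+x_l)$. Since $|K_{\tau-1}(x-x')|\le CE_\tau(x)(1+x'^2)$, its modulus is at most $CE_\tau(i)\int|\tilde\varphi|(1+x^2)\,\mathrm dx$. This is below $\varepsilon_1E_\tau(i)$ when $\sigma$ is small and $\tilde\varphi$ is close enough to $\varphi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

\emph{Step 1: layout.} Let $L=\lceil\log_2m\rceil$. We draw the computation of $F^*(a)$, dilated by the factor $L$, on a lattice of sites $(i,t)$. The parents of $(i,t)$ are $(i-1,t-1)$ and $(i+1,t-1)$.

The $e$th symbol after $n$ steps of the automaton is held by the site $(2Le+Ln,\,Ln)$. For $n\ge1$, this site is joined by two diagonal wires to the sites that hold its arguments. A site on a wire copies its left or its right parent. A site where two wires meet applies $F$ to its parents. The sites in layer $t=0$ hold the input. All other sites are empty and have the value $0$. Write $a(i,t)$ for the value of a site.

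The occupied sites of a layer lie in two residue classes modulo $2L$. Summing over the occupied sites $i'$ of layer $t-\tau$, we thus have, for all real $x$ and $t\le Lm+1$,
\begin{equation}\label{eq:sum}
\sum_{\tau=1}^{t}\sum_{i'}E_\tau(x-i')\le C\sum_{\tau=1}^{Lm+1}\tau^{-3/2}\Big(1+\frac{\sqrt\tau}{L}\Big)\le C_1,
\end{equation}
with $C_1$ independent of $m$. This bound is the reason for the dilation.

The values of both parents of a site are encoded in the single number
\[
s_*(i,t)=\frac{a(i-1,t-1)+Q\,a(i+1,t-1)}{2Q^2}\in[0,\tfrac12),
\]
where we set $s_*=0$ in layer $0$. Distinct codes are at least $1/(2Q^2)$ apart. There are finitely many types of occupied site. For each type, fix $f\in C[-1,1]$ that equals the required output within distance $1/(8Q^2)$ of every code. For an input site, $f$ is constant.

\emph{Step 2: gates.} We choose constants in the order $\varepsilon_1$, $\varepsilon$, $N$, none of them depending on $m$. Take the cluster of Lemma~\ref{lem:cluster}, and let $l_0$ be its number of points. Let $\Delta=\lfloor B^{1/3}\rfloor^2$. Then $B\Delta^{-3/2}\to1$, and $\Delta$ grows faster than any power of $N$.

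For each occupied site $(i,t)$ and each $l$, place a gate from Lemma~\ref{lem:gate}, with response $\varpi_lf$ and accuracy $\varepsilon$, at the grid point
\begin{equation}\label{eq:position}
\big(c\Delta t+(i+x_l)\sqrt\Delta,\ \Delta t\big).
\end{equation}
Here $\Delta t$ is the product of $\Delta$ and the layer index $t$. For large $N$, the gates of one layer do not affect each other, and they finish before the next layer starts.

Let $n_t=\Delta(Lm+1)$ and $\rho=L^2$. Let $n_x$ be a large fixed even multiple of $n_t$, so that the waves of the gates do not wrap around the periodic grid. By the zero-sum condition on devices, $\beta^n=Db^n$, where $b^n$ equals $\rho\zeta/2$ away from the gates and is $\cO(\rho)$ within them. Define $g$ by \eqref{eq:source}. Then $\|g\|\le C_2\rho$ for a fixed integer $C_2$.

We will finally divide $g$ by $C_2\rho$. By homogeneity, it suffices to study the unscaled problem for residuals with $\|r\|\le C_2\rho\,n_t^{-2/3}$.

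\emph{Step 3: the gates compute correctly.} By \eqref{eq:duhamel}, $v$ is the sum of the waves of the gates and a \emph{stray field}. The stray field comes from the residual and from emission at inactive points. Suppose for now that it is replaced by an arbitrary field bounded by $N^{-k}/2$.

We claim that the incident field of each gate of a site $(i,t)$ is within $N^{-k}$ of a constant $s$ with $|s-s_*(i,t)|\le1/(8Q^2)$. For large $m$, and hence large $\rho$, Lemma~\ref{lem:gate} then shows that gate $l$ of the site has
\[
\sum p=B\big(\varpi_l\,a(i,t)+\varepsilon'\big),\quad|\varepsilon'|\le\varepsilon,\qquad \sum|p|\le N^kB.
\]
The claim holds in layer $0$ with $s=0$. Assume it holds before layer $t$, and apply Lemma~\ref{lem:far} to every earlier gate. By \eqref{eq:sum}, their waves at gate $l$ of the site $(i,t)$ add up to $s+\cO(l_0N^{2k}\Delta^{-1/2})$, where
\[
s=B\Delta^{-3/2}\sum_{\tau=1}^t\sum_{i'}\sum_{l'}\big(\varpi_{l'}\,a(i',t-\tau)+\varepsilon'_{\tau i'l'}\big)K_\tau(i-i'+x_l-x_{l'}).
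\]
The error term is below $N^{-k}/2$ for large $N$. Lemma~\ref{lem:cluster} and \eqref{eq:sum} give
\[
\big|B^{-1}\Delta^{3/2}s-s_*(i,t)\big|\le C_1(Q\varepsilon_1+Cl_0\varepsilon).
\]
Choose $\varepsilon_1$ and then $\varepsilon$ so that the right-hand side is at most $1/(16Q^2)$, and then take $N$ large. This proves the claim by induction.

It also follows that $\|v\|\le V$, with $V$ independent of $m$ and $\rho$. Indeed, at any grid point, the layers that are at least $\Delta$ steps old contribute a bounded amount, by Lemma~\ref{lem:far} and \eqref{eq:sum}. Only a bounded number of gates from the youngest layer can reach the point, and each contributes $\cO(N^kB)$.

\emph{Step 4: the stray field is small.} We use induction on the time step. Suppose the true stray field is bounded by $N^{-k}/2$ before time $n$. Extend it by zero and apply Step 3. By causality, the true deviation satisfies $\|v^i\|\le V$ for $i<n$. At inactive points before time $n$, Lemma~\ref{lem:structure}(ii) then gives $|p|\le CV^2/\rho$. By Lemma~\ref{lem:far}, the stray field at time $n$ is at most
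\[
C\,\frac{V^2\log n_t}{\rho}+C\rho\,n_t^{-2/3}\,n_t^{1/2}.
\]
Since $\rho=\lceil\log_2m\rceil^2$, this is below $N^{-k}/2$ for large $m$. So Step 3 applies to the true stray field at all times.

\emph{Step 5: reading the result.} The site $(Lm,Lm)$ holds $F^*(a)$. The empty site $(Lm+1,Lm+1)$ therefore has the code $F^*(a)/(2Q^2)$. The estimate of Step 3 applies at its grid points \eqref{eq:position}, which lie at time $n_t$. At any one of them,
\[
\big|2Q^2\big((Du^{n_t})_j-\rho\zeta_j\big)-F^*(a)\big|\le\tfrac14+2Q^2N^{-k}<\tfrac12.
\]

Now divide by $C_2\rho$. Then $\|g\|\le1$ and $\|Du^n\|=\cO(1)$. Since $\|\Phi(u)-u\|\le C\|Du\|$, it follows that $\|u\|=\cO(n_t)$.

Finally, there are finitely many kinds of gate, and they do not depend on $m$. Their positions are given by integer arithmetic on $\cO(\log m)$ bits. Each entry of $g$ is obtained from $\rho$ and the nearby gate by a fixed number of rational operations and comparisons. The construction therefore runs in logarithmic space. \qed

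\section{Conclusions and future outlook}
\label{sec:conclusion}

For linear discretizations of advection, the poor convergence of MGRIT can often be repaired by a better coarse-grid operator \cite{MOL}. For the limited and WENO schemes considered here, with arbitrary sources, no such repair works for all data unless $\NC=\PP$. A scalability theorem for these schemes must instead restrict the data, or replace the algebraic residual with a measure of error relative to the PDE.

Three questions remain open. First, our construction writes its program into the source or, for ERK1, into the wave speed. We do not know whether the initial value alone suffices at constant speed. Second, we treat only three-point reconstructions. Sections~\ref{sec:devices} and~\ref{sec:network} do not use the width of the stencil, so an extension to fifth-order WENO would mainly require analogues of Lemma~\ref{lem:structure} and Proposition~\ref{prop:growth}. Third, it would be useful to find a checkable condition on a discrete solution that excludes our examples and holds for piecewise smooth flows.

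\appendix

\section{Proof of Lemma~\ref{lem:standard}: Standard schemes}
\label{app:standard}

For SSP2 and SSP3, $R(z)$ is a convex combination of $1$ and positive powers of $1+z$. It is therefore enough to check Assumption~\ref{as:cfl}(a) for ERK1. The stage polynomials are $1$, $1+z$ and $\frac34+\frac14(1+z)^2$, whose only real zero is $z=-1$. For one-stage schemes, Assumption~\ref{as:cfl}(b) holds trivially.

(i) The function $\psi$ is continuous. Its gradient $(\phi-\gamma\phi',\phi')$ is bounded, because $\phi$ is bounded and piecewise rational. So Assumption~\ref{as:psi} holds. Since $\phi=0$ near $-1$, the ERK1 symbol is $1-cd$, and
\[
|1-cd|^2=1-2c(1-c)(1-\cos\omega).
\]
This gives (a) for $0<c<1$. For (b), let $\theta=\frac12$ and $c<\frac12$. Then $z(-1)=-2c>-1$, and $z$ is injective on $\gamma<0$. The bounds on $\phi$ give $z(\gamma)\ge0$ for $0<\gamma\le1$, and $z(\gamma)>-2c$ for $\gamma>1$.

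(ii) The function $\psi_0$ is homogeneous and smooth away from the origin, hence Lipschitz. We have $\phi(\gamma)=(\gamma^4+2\gamma)/(\gamma^4+2)$, so $\phi(-1)=-\frac13$ and $\phi'(-1)=-\frac{10}{9}$. The ERK1 symbol is $1-cdX$, with $X=\frac56+\frac{13}{18}e^{-\im\omega}-\frac59e^{\im\omega}$. Writing $x=\cos\omega$, we find
\[
1-|1-cdX|^2=2c(1-x)\Big[\frac{19+13x}{9}-c\,\frac{754+90x-520x^2}{324}\Big].
\]
The bracket decreases with $c$. At $c=\frac12$ it equals $(614+846x+520x^2)/648$, which is positive for all $x$. This gives (a). Finally, $z$ is a nonconstant rational function with $z(-1)=-4c/3>-1$, which gives (b). \qed

\section{Proof of Lemma~\ref{lem:far}: Far field}
\label{app:far}

This is a local limit estimate of a standard kind; see \cite{Thomee,CoulombelFaye} for related results. Let $\tilde\lambda(\omega)=e^{\im c\omega}\lambda_{-1}(\omega)$. On $[-\pi,\pi]$ we have $|\tilde\lambda|\le e^{-c_0\omega^2}$ and
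\[
\tilde\lambda=1-\nu\omega^2+\cO(\omega^3),\qquad \tilde\lambda'=-2\nu\omega+\cO(\omega^2),\qquad \tilde\lambda''=-2\nu+\cO(\omega).
\]
For $\sigma\in\{1,2\}$, let $\Gamma_j^n$ be the convolution kernel of $\Lambda^{n-1}D^\sigma$. With $x=(j-cn)/\sqrt n$ and $\omega=\eta/\sqrt n$,
\[
n^{(\sigma+1)/2}\,\Gamma_j^n=\frac1{2\pi}\int_{|\eta|\le\pi\sqrt n}e^{\im x\eta}F_n(\eta)\,\mathrm d\eta,\qquad
F_n(\eta)=(\sqrt n\,d)^\sigma e^{\im c\omega}\tilde\lambda(\omega)^{n-1}.
\]
We use the bounds above and the inequality $|a^n-b^n|\le n|a-b|\max(|a|,|b|)^{n-1}$. They show that $F_n(\eta)-(\im\eta)^\sigma e^{-\nu\eta^2}$ and its first two derivatives are $\cO(n^{-1/2}e^{-c_1\eta^2})$ for some $c_1>0$.

For $|x|\ge1$, integrate this difference by parts twice. The boundary terms and the tail of the Gaussian integral are exponentially small in $n$. For $|x|\le C\sqrt n$, we obtain
\begin{equation}\label{eq:llt}
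\Gamma_j^n=n^{-(\sigma+1)/2}\Big[G^{(\sigma)}(x)+\cO\big(n^{-1/2}(1+x^2)^{-1}\big)\Big].
\end{equation}
For larger $|x|$ the kernel vanishes, and \eqref{eq:llt} holds because $G^{(\sigma)}$ decays rapidly. Summing \eqref{eq:llt} over $j$ gives the two norm bounds.

For the last claim, apply \eqref{eq:llt} with $\sigma=2$ to each point of the support of $p$. The elapsed time is $t+\cO(M)$, and the scaled displacement is $x+\cO(Mt^{-1/2}+|x|M/t)$. Since $K$ is a Schwartz function, the kernel equals $t^{-3/2}[K(x)+\cO(Mt^{-1/2}(1+x^2)^{-1})]$. Summing against $p$ completes the proof. \qed

\end{document}
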